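# One-scenario sequential optimality conditions for uncertain nonconvex programs via perturbation approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sisarat, Wangkeeree and Lee characterized robust optimal solutions of uncertain convex programs on reflexive spaces by a sequence of subgradients, each taken from a single scenario. We remove convexity from the necessary part of their theorem. The perturbation functions are only assumed to be concave in the uncertain parameter and lower semicontinuous, where the decision space is reflexive with its weak topology or a dual space with its weak\* topology. No constraint qualification, Lipschitz condition, regularity, or topology on the uncertainty set is required. The condition uses the Campa–Degiovanni normal cone to the epigraph, which gives the usual subgradients for convex functions and Clarke's for locally Lipschitz functions. It fails for Fréchet and limiting subgradients. For uniformly paraconvex data it characterizes robust stationarity, and for convex data it recovers the original theorem. We also prove a quantitative version with the best constant, a version with nets in arbitrary Banach spaces, and multiplier rules with one scenario per constraint.

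*2020 Mathematics Subject Classification.* 90C17, 90C26, 90C46, 49J52.

*Key words and phrases.* Robust nonconvex optimization, sequential optimality conditions, perturbation function, weak slope, Ky Fan inequality.

## 1. Introduction

Robust optimization treats uncertain data by asking for a decision that is best against the worst admissible parameters [2]. A typical uncertain program is

$$\text{(UP)}\qquad \inf_{x\in X}\{f(x,u): x\in C,\ g_i(x,v_i)\le 0,\ i\in I\},$$

where $u$ and $v_i$ are only known to lie in convex sets $\mathcal U$ and $\mathcal V_i$. Its robust counterpart is

$$\text{(RP)}\qquad \inf_{x\in X}\Big\{\sup_{u\in\mathcal U}f(x,u): x\in C,\ g_i(x,v)\le 0\ \ \forall v\in\mathcal V_i,\ \forall i\in I\Big\}.$$

Exact Lagrange multipliers need not exist without a constraint qualification. For convex programs with certain data they can be replaced by sequences of multipliers [13, 20], and Boţ, Csetnek and Wanka [3] derived such rules from one theorem on perturbation functions. The uncertain form of their model is

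$$(UP_\phi)\qquad \inf_{x\in X}\phi_u(x,0),$$

where $X,Y$ are Banach spaces and $\phi_u:X\times Y\to\mathbb R\cup\{+\infty\}$ for each *scenario* $u\in\mathcal U$. A *robust optimal solution* is a solution of

$$(RP_\phi)\qquad \inf_{x\in X}F(x),\qquad F(x):=\sup_{u\in\mathcal U}\phi_u(x,0).$$

Sisarat, Wangkeeree and Lee [19, Theorem 3.3] assumed that $X$ is reflexive, that each $\phi_u$ is proper, lower semicontinuous and convex, and that $u\mapsto\phi_u(x,y)$ is concave. They proved that $a\in\operatorname{dom}F$ is robust optimal if and only if there are $u_n\in\mathcal U$ and $(x_n^*,y_n^*)\in\partial\phi_{u_n}(x_n,y_n)$ with

$$x_n^*\to0,\quad x_n\to a,\quad y_n\to0,\quad \phi_{u_n}(x_n,y_n)-\langle y_n^*,y_n\rangle\to F(a).\tag{1.1}$$

Each term of this sequence involves one scenario at one point.

The subdifferential calculus of suprema reaches more general families, both convex [5, 12] and nonconvex [6, 16, 17]. The work closest to ours is that of Pérez-Aros [17], who treats arbitrary lower semicontinuous families on Asplund spaces. These formulas use convex combinations over several scenarios, and in [16, 17] the subgradients are also taken at different points. A single index is obtained in [17] when the family is increasing. Concavity in the parameter is known to remove the convex combination under additional assumptions. Lee and Son [15] do so for Lipschitz, Clarke regular data on compact uncertainty sets with upper semicontinuous subdifferentials, and Guo, Ye and Zhang [11] do so for smooth finite-dimensional problems.

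Our aim is to show that the one-scenario condition needs neither convexity nor any of these substitutes. Under concavity in $u$ and the lower semicontinuity hypothesis (H1) of Section 3, which holds in the setting of [19], we prove the following.

* Every approximate robust solution is close to an approximately stationary point of one almost worst scenario, with the best possible constant (Theorem 3.1).
* Every robust stationary point, and so every local robust solution, satisfies a stronger form of (1.1), which includes $\|y_n^*\|\|y_n\|\to0$. The converse holds for uniformly paraconvex families (Theorem 3.2).

With nets in place of sequences, the second statement holds in every Banach space under norm lower semicontinuity (Corollary 3.1).

For a general lower semicontinuous function, our subgradients are normals at a point of the epigraph that may lie above the graph. The point lies on the graph if the function is continuous relative to its domain, or is the sum of a paraconvex and a locally Lipschitz function.

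The conjugate duality used in [19] is not available here. Nor can one approximately minimize a well chosen scenario, because every scenario may have a direction of unit descent at every point (Example 4.1). We use metric critical point theory [4, 7, 8] instead. If no scenario were almost critical, all scenarios could be decreased by a decision depending continuously on the scenario, and Ky Fan's inequality rules this out.

Section 2 contains the definitions and auxiliary results. Section 3 proves the sequential conditions for $(UP_\phi)$. Section 4 applies them to (UP) and gives examples.

## 2. Preliminaries

All spaces are real. We write $B[w,r]$ for a closed ball, $\delta_C$ for the indicator function of $C$, $N_C$ for the normal cone of a convex set $C$, and $t_+=\max\{t,0\}$. Unless stated otherwise, $X\times Y$ has the norm $(\|x\|^2+\|y\|^2)^{1/2}$. We abbreviate lower semicontinuous to lsc. The Clarke directional derivative of a locally Lipschitz function $k$ is denoted by $k^\circ$.

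Let $(M,d)$ be a metric space, let $f:M\to\mathbb R\cup\{+\infty\}$ be lsc, and let $(w,\mu)\in\operatorname{epi}f$. Put

$$E_\delta(w,\mu):=\{(z,\nu)\in\operatorname{epi}f: d(z,w)<\delta,\ |\nu-\mu|<\delta\}.$$

The *weak slope* $|df|(w,\mu)$ is the supremum of those $\sigma\ge0$ for which there are $\delta>0$ and a continuous map $H:E_\delta(w,\mu)\times[0,\delta]\to M$ with

$$d(H(z,\nu,t),z)\le t,\qquad f(H(z,\nu,t))\le\nu-\sigma t.\tag{2.1}$$

For $\mu=f(w)$ this is the weak slope of Degiovanni and Marzocchi [8], in the form given in [4].

Now let $M=W$ be a Banach space. A pair $(h,\beta)\in W\times\mathbb R$ belongs to $T_f(w,\mu)$ if, for every $\varepsilon>0$, there are $\delta>0$ and a continuous map $\Theta:E_\delta(w,\mu)\times[0,\delta]\to W$ with

$$\|\Theta(z,\nu,t)-z-th\|\le\varepsilon t,\qquad f(\Theta(z,\nu,t))\le\nu+t(\beta+\varepsilon).\tag{2.2}$$

Define

$$\partial f(w\,|\,\mu):=\{w^*\in W^*:\langle w^*,h\rangle\le\beta\ \ \forall(h,\beta)\in T_f(w,\mu)\},\qquad \partial f(w):=\partial f(w\,|\,f(w)).$$

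This is the construction of Campa and Degiovanni [4], with $T_f(w,\mu)$ as the tangent cone to the epigraph. It is unchanged by equivalent renorming. The next two lemmas adapt their calculus, and we include proofs of the forms we need.

**Lemma 2.1.** *If $|df|(w,\mu)\le\sigma<+\infty$, then $\partial f(w\,|\,\mu)$ contains an element of norm at most $\sigma$.*

*Proof.* The set $T:=T_f(w,\mu)$ contains $0$, and rescaling $t$ shows that it is a cone. If $\Theta_1,\Theta_2$ satisfy (2.2) for $(h_1,\beta_1),(h_2,\beta_2)$, then

$$\Theta_2\big(\Theta_1(z,\nu,t),\ \nu+t(\beta_1+\varepsilon),\ t\big)$$

is defined for small $\delta$ and satisfies (2.2) for their sum, with error $2\varepsilon$. Hence $T$ is convex.

Suppose $(h,\beta)\in T$ and $\beta<-\sigma\|h\|$. Choose $\varepsilon>0$ with $\beta+\varepsilon<-\sigma(\|h\|+\varepsilon)$. Then $H(z,\nu,t):=\Theta(z,\nu,t/(\|h\|+\varepsilon))$ shows that $|df|(w,\mu)>\sigma$, a contradiction.

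Thus $T$ misses the open convex cone $O:=\{(h,\beta):\beta<-\sigma\|h\|\}$. Some continuous linear functional is therefore nonpositive on $T$ and positive on $O$. Since $(0,-1)\in O$, it can be normalized to $\langle w^*,h\rangle-\beta$. Then $w^*\in\partial f(w\,|\,\mu)$, and $\langle w^*,h\rangle+\sigma\|h\|\ge0$ for all $h$. □

A *modulus* is a continuous function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(s)/s\to0$ as $s\downarrow0$. We call $g$ *$\omega$-paraconvex* (compare [18]) if

$$g((1-t)z+te)\le(1-t)g(z)+tg(e)+t(1-t)\,\omega(\|e-z\|)$$

for all $z,e\in\operatorname{dom}g$ and $t\in[0,1]$. Convex functions correspond to $\omega=0$, and weakly convex functions on Hilbert spaces to quadratic $\omega$.

**Lemma 2.2.** *Let $f:W\to\mathbb R\cup\{+\infty\}$ be lsc and let $(w,\mu)\in\operatorname{epi}f$.*

(a) *If $f$ is continuous relative to $\operatorname{dom}f$ and $\partial f(w\,|\,\mu)\neq\emptyset$, then $\mu=f(w)$.*

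(b) *Let $f=g+k$, with $g$ $\omega$-paraconvex and $k$ locally Lipschitz. If $w^*\in\partial f(w\,|\,\mu)$, then $\mu=f(w)$ and*

$$\langle w^*,e-w\rangle\le g(e)-g(w)+k^\circ(w;e-w)+\omega(\|e-w\|)\qquad\forall e\in W.\tag{2.3}$$

*If $g$ is convex, $w^*$ is the sum of a convex subgradient of $g$ and a Clarke subgradient of $k$ at $w$.*

(c) *The set $\partial f(w)$ is the convex subdifferential if $f$ is convex, and the Clarke subdifferential if $f$ is locally Lipschitz.*

*Proof.* (a) If $\mu>f(w)$, then $f(z)\le\nu-\delta$ on $E_\delta(w,\mu)$ for small $\delta$. The map $\Theta(z,\nu,t)=z$ gives $(0,-1)\in T_f(w,\mu)$, so $\partial f(w\,|\,\mu)$ is empty.

(b) Fix $e\in\operatorname{dom}g$ and put $\Theta:=z+t(e-z)$. Then $\|\Theta-z-t(e-w)\|=t\|z-w\|$. For $(z,\nu)\in\operatorname{epi}f$ and $t\in[0,1]$,

$$f(\Theta)\le\nu+t\big[g(e)+k(z)-\nu+\omega(\|e-z\|)\big]+k(\Theta)-k(z).$$

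The upper limit of $(k(\Theta)-k(z))/t$ as $z\to w$ and $t\downarrow0$ is at most $k^\circ(w;e-w)$. Hence

$$\big(e-w,\ g(e)+k(w)-\mu+\omega(\|e-w\|)+k^\circ(w;e-w)\big)\in T_f(w,\mu).$$

Taking $e=w$ gives $\mu\le f(w)$, so $\mu=f(w)$, and (2.3) follows. If $g$ is convex, we may take $\omega=0$. Then $w$ minimizes the convex function $g+k^\circ(w;\cdot-w)-w^*$, and the Moreau–Rockafellar sum rule gives the decomposition.

(c) In both cases one inclusion follows from (b). For the other, let $(h,\beta)\in T_f(w,f(w))$. If $f$ is convex, (2.2) at $(z,\nu)=(w,f(w))$ gives $\langle w^*,h\rangle\le\beta$ for every convex subgradient $w^*$. If $f$ is locally Lipschitz, (2.2) at the points $(z,f(z))$ gives $f^\circ(w;h)\le\beta$. □

The next lemma is a variant of the deformation theorem of Corvellec, Degiovanni and Marzocchi [7]. Its proof applies Ekeland's principle [9] in a space of continuous maps, a device used in [1] for the mountain pass theorem.

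**Lemma 2.3.** *Let $M$ be a complete metric space, let $f:M\to\mathbb R\cup\{+\infty\}$ be lsc, and let $\sigma>0$. Let $A$ be a nonempty compact metric space, and let $z:A\to M$, $\nu:A\to\mathbb R$ and $s:A\to[0,\infty)$ be continuous with $f\circ z\le\nu$. Assume that $|df|(w,\mu)>\sigma$ whenever $(w,\mu)\in\operatorname{epi}f$ and*

$$d(w,z(p))\le t,\quad \mu=\nu(p)-\sigma t\qquad\text{for some }p\in A,\ t\in[0,s(p)].$$

*Then there is a continuous $z':A\to M$ with $d(z',z)\le s$ and $f\circ z'\le\nu-\sigma s$ on $A$.*

*Proof.* Let $\Gamma$ be the set of pairs $(\zeta,\theta)\in C(A,M)\times[0,1]$ such that $d(\zeta,z)\le\theta s$ and $f\circ\zeta\le\nu-\sigma\theta s$. Give it the metric $D:=\max\{\sup_A d(\zeta,\zeta'),|\theta-\theta'|\}$. It contains $(z,0)$, and it is complete because $f$ is lsc. Put $K:=1+\max s$. Ekeland's principle, applied to $-\theta$, gives $(\zeta,\theta)\in\Gamma$ such that

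$$\theta'-\theta\le\frac1{2K}D\big((\zeta',\theta'),(\zeta,\theta)\big)\qquad\forall(\zeta',\theta')\in\Gamma.\tag{2.4}$$

It suffices to show that $\theta=1$. Suppose $\theta<1$.

The map $q:=(\zeta,\nu-\sigma\theta s)$ has compact range in $\operatorname{epi}f$, and the weak slope exceeds $\sigma$ on this range. Cover the range by sets $E_{\delta_i/2}(q_i)$, $1\le i\le N$, such that a continuous map $H_i$ satisfies (2.1) on $E_{\delta_i}(q_i)\times[0,\delta_i]$. Take a continuous partition of unity $(\chi_i)$ on $A$ with $\operatorname{supp}\chi_i\subset V_i:=q^{-1}(E_{\delta_i/2}(q_i))$. Choose $\kappa\in(0,1-\theta]$ with $(1+\sigma)\kappa K<\min_i\delta_i/2$, and put $t_i:=\kappa\chi_i s$.

Starting from $(\zeta_0,\nu_0):=q$, define $\nu_i:=\nu_{i-1}-\sigma t_i$ and

$$\zeta_i:=H_i(\zeta_{i-1},\nu_{i-1},t_i)\ \text{ on }V_i,\qquad \zeta_i:=\zeta_{i-1}\ \text{ off }\operatorname{supp}\chi_i.$$

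Inductively, $(\zeta_i,\nu_i)\in\operatorname{epi}f$, $d(\zeta_i,\zeta)\le t_1+\dots+t_i\le\kappa s$ and $|\nu_i-\nu_0|\le\sigma\kappa s$. So each $H_i$ is evaluated within its domain. The two formulas hold on open sets covering $A$, and they agree on the overlap, where $t_i=0$. Hence $\zeta_i$ is continuous.

It follows that $(\zeta_N,\theta+\kappa)\in\Gamma$, at distance at most $\kappa K$ from $(\zeta,\theta)$. Now (2.4) gives $\kappa\le\kappa/2$, a contradiction. □

Finally we recall Ky Fan's inequality.

**Theorem 2.1** ([10]). *Let $P\subset\mathbb R^m$ be nonempty, compact and convex. Let $\Lambda:P\times P\to\mathbb R$ be lsc in its first variable and quasiconcave in its second. Then some $\bar p\in P$ satisfies $\sup_{q\in P}\Lambda(\bar p,q)\le\sup_{p\in P}\Lambda(p,p)$.*

## 3. Sequential optimality conditions without convexity

In this section $X$ and $Y$ are Banach spaces and $\mathcal U$ is a nonempty convex subset of a vector space. We use two hypotheses.

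**(H1)** $X$ carries a Hausdorff vector topology $\tau$, coarser than or equal to the norm topology, in which its closed unit ball is compact. Each $\phi_u$ is lsc on bounded subsets of $X\times Y$ for the product of $\tau$ and the norm topology of $Y$.

**(H2)** $\phi_{(1-t)u+tv}\ge(1-t)\phi_u+t\phi_v$ for all $u,v\in\mathcal U$ and $t\in(0,1)$.

One may take for $\tau$ the weak topology of a reflexive space or the weak\* topology of a dual space. If $X$ is finite-dimensional, (H1) is ordinary lower semicontinuity.

We call $a\in\operatorname{dom}F$ *robust stationary* if, for every $\varepsilon>0$, the inequality $F(x)\ge F(a)-\varepsilon\|x-a\|$ holds near $a$. Every local minimizer of $F$ in $\operatorname{dom}F$ has this property.

The main step is a variational principle that selects one member of a family. Its proof ends by combining a continuous decision rule with Ky Fan's inequality, as in [1, Chapter 6]. The work lies in constructing that rule from deformations which have no continuity in the parameter.

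**Lemma 3.1.** *Let $M$ be a complete metric space and let $P\subset\mathbb R^m$ be nonempty, compact and convex. Let $\psi_p:M\to\mathbb R\cup\{+\infty\}$, $p\in P$, be lsc functions such that $p\mapsto\psi_p(w)$ is quasiconcave for each $w$. Assume:*

**(E)** *For all $b\in\mathbb R$ and $\kappa>0$ there is $\delta>0$ such that $\psi_q(w)\le\psi_p(w)+\kappa$ whenever $p,q\in P$, $w\in M$, $\|p-q\|_\infty\le\delta$ and $\psi_p(w)\le b$.*

*Put $\Psi:=\sup_{p\in P}\psi_p$. Suppose that $w_0\in M$, $c\in\mathbb R$ and $r,\sigma>0$ satisfy*

$$\Psi(w_0)<c+\sigma r,\qquad \Psi\ge c\ \text{ on }B[w_0,r].$$

*Then for every $\eta>0$ there are $p\in P$ and $(w,\mu)\in\operatorname{epi}\psi_p$ such that $|d\psi_p|(w,\mu)\le\sigma$ and*

$$d(w,w_0)\le r,\qquad c-\eta\le\mu\le\psi_p(w_0)+\eta.\tag{3.1}$$

*Proof.* Decreasing $\eta$, we may assume that $b:=\Psi(w_0)+\eta\le c+\sigma r$. Suppose that $|d\psi_p|(w,\mu)>\sigma$ for all $p\in P$ and all $(w,\mu)\in\operatorname{epi}\psi_p$ satisfying (3.1).

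By (E), the finite function $\alpha(p):=\psi_p(w_0)$ is continuous. So is

$$S(p):=(\alpha(p)-c+\eta)_+/\sigma\in[0,r].$$

Put $\kappa:=\eta/4^{m+1}$, and let $\delta$ be given by (E) for $b$ and $\kappa$. For $j\in\mathbb Z^m$ define

$$\pi_j(p):=\prod_{l=1}^m\big(1-|2p_l/\delta-j_l|\big)_+,\qquad \chi_j(p):=\prod_{l=1}^m\min\big\{1,(2-|2p_l/\delta-j_l|)_+\big\}.$$

Then $\sum_j\pi_j=1$. The support of $\pi_j$ has $\|\cdot\|_\infty$-diameter $\delta$, and $\chi_j=1$ on it. Moreover $\sum_j\chi_j\le4^m$, a bound independent of $\delta$.

Only finitely many of the functions $s_j:=S\pi_j$ are not identically zero on $P$. Relabel their indices as $1,\dots,N$, and let $A_j$ be the closure of $\{p\in P:s_j(p)>0\}$. On $A_j$ we have $\chi_j=1$ and $\alpha-\sigma S=c-\eta$. For $0\le j\le N$ put

$$S_j:=\sum_{i=1}^js_i,\qquad \nu_j:=\alpha-\sigma S_j+2\kappa\sum_{i=1}^j\chi_i.$$

Then $S_N=S$ and

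$$\alpha-\sigma S_j\le\nu_j\le\alpha-\sigma S_j+\eta/2.\tag{3.2}$$

We construct continuous maps $z_j:P\to M$ such that

$$d(z_j(p),w_0)\le S_j(p),\qquad\psi_p(z_j(p))\le\nu_j(p)\qquad\forall p\in P.\tag{3.3}$$

Take $z_0\equiv w_0$. Given $z_{j-1}$, choose $p^j\in A_j$ and put $f:=\psi_{p^j}$. Since $\nu_{j-1}\le b$, condition (E) gives $f\circ z_{j-1}\le\nu_{j-1}+\kappa$ on $A_j$.

We check the hypothesis of Lemma 2.3 on $A_j$ for the data $z_{j-1}$, $\nu_{j-1}+\kappa$ and $s_j$. Let $p\in A_j$, $t\in[0,s_j(p)]$ and $(w,\mu)\in\operatorname{epi}f$ satisfy $d(w,z_{j-1}(p))\le t$ and $\mu=\nu_{j-1}(p)+\kappa-\sigma t$. Then $d(w,w_0)\le S_j(p)\le r$. By (3.2) and (E),

$$c-\eta=\alpha(p)-\sigma S(p)\le\mu\le\alpha(p)+\frac\eta2+\kappa\le\alpha(p^j)+\frac\eta2+2\kappa\le\alpha(p^j)+\eta.$$

So (3.1) holds for $p^j$, and therefore $|df|(w,\mu)>\sigma$.

Lemma 2.3 yields a continuous $z':A_j\to M$ with

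$$d(z',z_{j-1})\le s_j,\qquad f\circ z'\le\nu_{j-1}+\kappa-\sigma s_j\le b.$$

A second use of (E) gives $\psi_p(z'(p))\le\nu_{j-1}(p)+2\kappa-\sigma s_j(p)=\nu_j(p)$ for $p\in A_j$. Define $z_j:=z'$ on $A_j$ and $z_j:=z_{j-1}$ on $\{s_j=0\}$. These two closed sets cover $P$, and the definitions agree on their intersection. Hence $z_j$ is continuous. It satisfies (3.3), because $\nu_j\ge\nu_{j-1}$ where $s_j=0$.

The final map $z:=z_N$ takes values in $B[w_0,r]$, and

$$\psi_p(z(p))\le\alpha(p)-\sigma S(p)+\eta/2\le c-\eta/2\qquad\forall p\in P.$$

Apply Theorem 2.1 to $\Lambda(p,q):=\min\{\psi_q(z(p)),c\}$. We obtain $\bar p$ with $\Psi(z(\bar p))\le c-\eta/2$. This contradicts $\Psi\ge c$ on $B[w_0,r]$. □

We now obtain a quantitative optimality condition. Although no continuity in $u$ is assumed, concavity supplies (E) on a suitable finite-dimensional set of scenarios.

**Theorem 3.1.** *Assume* (H1) *and* (H2). *Let $a\in\operatorname{dom}F$ and $r,\varepsilon>0$ satisfy*

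$$F(a)<\inf_{B[a,r]}F+\varepsilon.$$

*Then for every $\gamma>0$ there are $u\in\mathcal U$, $(x,y,\mu)\in\operatorname{epi}\phi_u$ and $(x^*,y^*)\in\partial\phi_u(x,y\,|\,\mu)$ such that*

$$\begin{cases}\|x-a\|<r,\quad\|y\|<\gamma,\quad r\|x^*\|+\|y^*\|\|y\|<\varepsilon,\\ |\mu-F(a)|<\varepsilon,\quad \phi_u(a,0)>F(a)-\varepsilon.\end{cases}$$

*Proof.* Choose $c,c_1$ with $F(a)-\varepsilon<c<c_1<\inf_{B[a,r]}F$.

*Step 1: finitely many scenarios.* This is a standard compactness argument (compare [17, Lemma 3.4]). For each $x\in B[a,r]$, some $u$ satisfies $\phi_u(x,0)>c_1$. By (H1), this inequality persists on the product of a relative $\tau$-neighbourhood of $x$ in $B[a,r]$ and a ball about $0$ in $Y$. Since $B[a,r]$ is $\tau$-compact, there are $u_1,\dots,u_m\in\mathcal U$ and $\rho\in(0,\gamma)$ such that

$$\max_i\phi_{u_i}>c_1\quad\text{on }M:=B[a,r]\times B[0,\rho].$$

No $\phi_{u_i}$ takes the value $-\infty$. The same covering argument therefore shows, after decreasing $\rho$, that some real $\ell<c$ satisfies $\phi_{u_i}\ge\ell$ on $M$ for all $i$.

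*Step 2: condition* (E). Let $\Delta$ be the unit simplex of $\mathbb R^m$. For $p\in\Delta$, put $u(p):=\sum_ip_iu_i$ and let $\psi_p$ be the restriction of $\phi_{u(p)}$ to $M$. These functions are norm-lsc and concave in $p$, and $\psi_p\ge\ell$.

If $p,q\in\Delta$, $t\in(0,1)$ and $q\ge(1-t)p$ coordinatewise, then $q=(1-t)p+tp'$ for some $p'\in\Delta$. Hence

$$\psi_q-\ell\ge(1-t)(\psi_p-\ell)\quad\text{on }M.\tag{3.4}$$

Fix $t_0\in(0,1)$ with $(1-t_0)(c_1-\ell)\ge c-\ell$, and put

$$P:=\{p\in\Delta:p_i\ge t_0/m\ \ \forall i\},\qquad\Psi:=\sup_{p\in P}\psi_p.$$

For each vertex $p$ of $\Delta$, the point $q:=(1-t_0)p+(t_0/m)(1,\dots,1)$ lies in $P$. Step 1 and (3.4) therefore give $\Psi\ge c$ on $M$.

If $p,q\in P$, $t\in(0,1)$ and $\|p-q\|_\infty\le tt_0/m$, then $p\ge(1-t)q$. Applying (3.4) with $p$ and $q$ exchanged, we get

$$\psi_p(w)\le b\quad\Longrightarrow\quad\psi_q(w)\le\psi_p(w)+\frac t{1-t}(b-\ell).$$

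Taking $t$ small proves (E).

*Step 3: one scenario.* Renorm $X\times Y$ by $\max\{\|x\|/r,\|y\|/\rho\}$. The dual norm is $r\|x^*\|+\rho\|y^*\|$, and $M$ is the closed ball of radius $1$ about $w_0:=(a,0)$. Choose $\sigma\in(0,\varepsilon)$, $r_0\in(0,1)$ and $\eta>0$ with

$$F(a)-c<\sigma r_0,\qquad F(a)-c+2\eta<\varepsilon.$$

Since $\Psi(w_0)\le F(a)$, Lemma 3.1 applies with radius $r_0$. It gives $p\in P$ and $(w,\mu)\in\operatorname{epi}\psi_p$ with $|d\psi_p|(w,\mu)\le\sigma$. Write $w=(x,y)$ and $u:=u(p)$. Then

$$\|x-a\|\le r_0r,\qquad\|y\|\le r_0\rho,\qquad c-\eta\le\mu\le\phi_u(a,0)+\eta.$$

The point $w$ is interior to $M$ and the weak slope is local, so $|d\phi_u|(w,\mu)\le\sigma$ in the new norm. By Lemma 2.1, some $(x^*,y^*)\in\partial\phi_u(x,y\,|\,\mu)$ satisfies

$$r\|x^*\|+\|y^*\|\|y\|\le r\|x^*\|+\rho\|y^*\|\le\sigma<\varepsilon.$$

Finally, $F(a)-\varepsilon<c-\eta\le\mu\le F(a)+\eta<F(a)+\varepsilon$, and $\phi_u(a,0)\ge c-2\eta>F(a)-\varepsilon$. □

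Letting the radius tend to zero gives the main result.

**Theorem 3.2.** *Assume* (H1) *and* (H2), *and let $a\in\operatorname{dom}F$. Consider the following assertions.*

(i) *The point $a$ is robust stationary.*

(ii) *There are $u_n\in\mathcal U$, $(x_n,y_n,\mu_n)\in\operatorname{epi}\phi_{u_n}$ and $(x_n^*,y_n^*)\in\partial\phi_{u_n}(x_n,y_n\,|\,\mu_n)$ such that*

$$\begin{cases}\|x_n^*\|\to0,\quad x_n\to a,\quad y_n\to0,\quad\|y_n^*\|\|y_n\|\to0,\\ \mu_n\to F(a),\quad\phi_{u_n}(a,0)\to F(a).\end{cases}$$

(iii) *There are $u_n\in\mathcal U$, $(x_n,y_n,\mu_n)\in\operatorname{epi}\phi_{u_n}$ and $(x_n^*,y_n^*)\in\partial\phi_{u_n}(x_n,y_n\,|\,\mu_n)$ such that*

$$x_n^*\xrightarrow{w^*}0,\quad x_n\to a,\quad y_n\to0,\quad\mu_n-\langle y_n^*,y_n\rangle\to F(a).$$

*Here $x_n$ and $y_n$ converge in norm. Then* (i)⇒(ii)⇒(iii). *If all $\phi_u$ are $\omega$-paraconvex for one modulus $\omega$, the three assertions are equivalent. If all $\phi_u$ are convex, they are equivalent to robust optimality of $a$.*

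*Moreover, $\mu_n=\phi_{u_n}(x_n,y_n)$ whenever $\phi_{u_n}$ is continuous relative to its domain, or is the sum of a paraconvex and a locally Lipschitz function.*

*Proof.* [(i)⇒(ii)]. Choose $r_n\in(0,1/n)$ such that $F\ge F(a)-r_n/(2n)$ on $B[a,r_n]$. Apply Theorem 3.1 with $r=r_n$, $\varepsilon=r_n/n$ and $\gamma=1/n$. This gives $\|x_n^*\|<1/n$ and all the other limits.

The implication (ii)⇒(iii) is immediate, and the statement about $\mu_n$ follows from Lemma 2.2.

[(iii)⇒(i)]. Suppose that all $\phi_u$ are $\omega$-paraconvex. By (2.3) with $k=0$, every $x\in X$ satisfies

$$F(x)\ge\phi_{u_n}(x,0)\ge\mu_n-\langle y_n^*,y_n\rangle+\langle x_n^*,x-x_n\rangle-\omega(\|(x-x_n,-y_n)\|).\tag{3.5}$$

A weak\* convergent sequence is bounded, so $\langle x_n^*,x-x_n\rangle\to0$. Thus $F(x)\ge F(a)-\omega(\|x-a\|)$, which gives (i). When $\omega=0$, it gives robust optimality, and robust optimality always implies (i). □

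Hypothesis (H1) can be reduced to norm lower semicontinuity if nets are allowed.

**Corollary 3.1.** *Let $X,Y$ be arbitrary Banach spaces, let each $\phi_u$ be norm-lsc, and assume* (H2). *If $a$ is robust stationary, then* (ii) *holds for a net, with $\|x_n^*\|\to0$ replaced by*

$$x_\alpha^*\xrightarrow{w^*}0,\qquad\langle x_\alpha^*,x_\alpha-a\rangle\to0.$$

*The converse holds for $a\in\operatorname{dom}F$ if all $\phi_u$ are $\omega$-paraconvex for one modulus $\omega$.*

*Proof.* Let $L\subset X$ be a finite-dimensional subspace with closed complement $L'$. Regard $L$ as the decision space and $L'\times Y$ as the perturbation space, and put

$$\tilde\phi_u(l,(l',y)):=\phi_u(a+l+l',y).$$

This family satisfies (H1) and (H2), and $0\in L$ is robust stationary for it. Apply Theorem 3.2 and transport the subgradients back by the affine isomorphism. We obtain sequences with $x_n=a+l_n+l_n'$ that satisfy all the limits in (ii) except the first. They also satisfy

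$$\|x_n^*|_L\|\to0,\qquad\|x_n^*|_{L'}\|\,\|l_n'\|\to0,$$

so $\langle x_n^*,x_n-a\rangle\to0$.

For each pair $\alpha=(L,\varepsilon)$, choose a term for which all these errors are below $\varepsilon$. Directing the pairs by increasing $L$ and decreasing $\varepsilon$ gives the net. The converse follows from (3.5). □

**Remark 3.1.** Convex lsc functions are weakly lsc, so the assumptions of [19] imply (H1) and (H2). By Lemma 2.2, Theorem 3.2 therefore contains [19, Theorem 3.3]. It also yields the $\varepsilon$-subdifferential condition of [19, Theorem 3.2]. Indeed, for convex data the sequences in (ii) satisfy $(x_n^*,y_n^*)\in\partial_{\varepsilon_n}\phi_{u_n}(a,0)$, where

$$\varepsilon_n:=\phi_{u_n}(a,0)-\mu_n-\langle x_n^*,a-x_n\rangle+\langle y_n^*,y_n\rangle\to0.$$

**Remark 3.2.** In Theorem 3.1, the bound $\varepsilon$ on $r\|x^*\|+\|y^*\|\|y\|$ cannot be replaced by $\theta\varepsilon$ with $\theta<1$. Take $X=\mathbb R$, $Y=\{0\}$, the single function $\max\{-x,-1\}$, $a=0$ and $r=1$. Every $\varepsilon>1$ is admissible, and the only subgradient at points with $|x|<1$ is $-1$.

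**Remark 3.3.** Hypothesis (H2) cannot be omitted. For $\phi_u(x)=ux+u^2$, $u\in[-1,1]$, the point $0$ minimizes $F(x)=|x|+1$, but (ii) would require both $u_n\to0$ and $u_n^2\to1$.

It can, however, be replaced by quasiconcavity in $u$ if the $\phi_u$ are finite and the maps $u\mapsto\phi_u(x,y)$, with $(x,y)$ in any bounded set, are equicontinuous on each polytope in $\mathcal U$. One then takes $P=\Delta$ in Step 2, and the rest of the proofs is unchanged.

## 4. The problem with geometric and inequality constraints under data uncertainty

We return to (UP). The index set $I$ is arbitrary, $C$ is a closed convex subset of a Banach space $X$, and $\mathcal U,\mathcal V_i$ are nonempty convex sets. Throughout this section, $f(x,u)$ and $g_i(x,v)$ are real-valued, locally Lipschitz in $x$, and concave in the parameter. By Lemma 2.2(c), their subdifferentials $\partial_x$ with respect to $x$ are those of Clarke. Write $\bar f:=\sup_{u\in\mathcal U}f(\cdot,u)$, and let $A$ be the feasible set of (RP).

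**Theorem 4.1.** *Suppose that $X$ carries a topology $\tau$ as in* (H1), *that $C$ is $\tau$-closed, and that all $f(\cdot,u)$ and $g_i(\cdot,v)$ are $\tau$-lsc on bounded sets. Let $a\in A\cap\operatorname{dom}\bar f$ be a local solution of* (RP). *Then there are $x_n\in C$, $u_n\in\mathcal U$, finite sets $I_n\subset I$, and $\lambda_{i,n}>0$, $v_{i,n}\in\mathcal V_i$ for $i\in I_n$, together with*

$$x_n^*\in\partial_xf(x_n,u_n)+\sum_{i\in I_n}\lambda_{i,n}\partial_xg_i(x_n,v_{i,n})+N_C(x_n),$$

*such that*

$$\begin{cases}\|x_n^*\|\to0,\quad x_n\to a,\quad f(a,u_n)\to\bar f(a),\quad\sum_{i\in I_n}\lambda_{i,n}|g_i(a,v_{i,n})|\to0,\\[2pt] f(x_n,u_n)+\sum_{i\in I_n}\lambda_{i,n}g_i(x_n,v_{i,n})\to\bar f(a).\end{cases}$$

*If the data are convex in $x$, these conditions at a point $a\in A\cap\operatorname{dom}\bar f$ imply that $a$ is a global solution of* (RP).

*Proof.* We absorb the multipliers into the uncertain parameter by the usual perspective construction (compare [14]). On the convex cone $\mathcal W_i:=\{(\lambda,\lambda v):\lambda\ge0,\ v\in\mathcal V_i\}$ define

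$$G_i(x,(\lambda,\lambda v)):=\lambda g_i(x,v).$$

This function is well defined and positively homogeneous in its second argument. Concavity of $g_i(x,\cdot)$ makes it superadditive, hence concave.

Let $\widehat{\mathcal U}$ be the convex set of all $\hat u=(u,(\xi_i))\in\mathcal U\times\prod_i\mathcal W_i$ with only finitely many $\xi_i\ne0$. Take $Y=\{0\}$ and

$$\phi_{\hat u}(x):=f(x,u)+\sum_iG_i(x,\xi_i)+\delta_C(x).$$

Then (H1) and (H2) hold and $F=\bar f+\delta_A$, so Theorem 3.2(ii) applies. Lemma 2.2(b) gives $\mu_n=\phi_{\hat u_n}(x_n)$, and with Clarke's sum rule [6, Section 2.3] it gives the inclusion for $x_n^*$. The last limit is $\mu_n\to F(a)$. Furthermore,

$$F(a)-\phi_{\hat u_n}(a)=\big[\bar f(a)-f(a,u_n)\big]+\sum_{i\in I_n}\lambda_{i,n}|g_i(a,v_{i,n})|\to0.$$

Both terms are nonnegative, so both tend to zero.

For the converse, let the data be convex in $x$ and let $x\in A$. Then

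$$\bar f(x)\ge\phi_{\hat u_n}(x)\ge\phi_{\hat u_n}(x_n)+\langle x_n^*,x-x_n\rangle\to\bar f(a).\qquad\square$$

For compact uncertainty sets one can pass to the limit. The result is a Fritz John rule of the type proved by Lee and Son [15], without Clarke regularity.

**Corollary 4.1.** *Let $X$ be any Banach space, let $C=X$, let $I$ be finite, and let $\mathcal U,\mathcal V_i$ be compact convex subsets of Hausdorff topological vector spaces. Assume that:*

* *the functions $f(\cdot,u)$ and $g_i(\cdot,v)$ have a common Lipschitz constant on a neighbourhood of $a$;*
* *the functions $f(a,\cdot)$ and $g_i(a,\cdot)$ are upper semicontinuous;*
* *the maps $(x,u)\mapsto\partial_xf(x,u)$ and $(x,v)\mapsto\partial_xg_i(x,v)$ have closed graphs when $X^*$ has its weak\* topology.*

*If $a$ is a local solution of* (RP), *there are $u\in\mathcal U$, $v_i\in\mathcal V_i$ and $\lambda_0,\lambda_i\ge0$ with $\lambda_0+\sum_{i\in I}\lambda_i=1$ such that*

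$$0\in\lambda_0\partial_xf(a,u)+\sum_{i\in I}\lambda_i\partial_xg_i(a,v_i),\qquad f(a,u)=\bar f(a),\qquad\lambda_ig_i(a,v_i)=0\quad(i\in I).$$

*Proof.* The value $\bar f(a)$ is finite by compactness and upper semicontinuity. Repeat the preceding proof with Corollary 3.1 in place of Theorem 3.2. For each absent index, take a zero multiplier and an arbitrary scenario and subgradient. Divide the resulting inclusion by $1+\sum_i\lambda_{i,\alpha}$. Its left side still tends weak\* to zero.

Along a subnet, the normalized multipliers and the scenarios converge, and the individual subgradients, being bounded, converge weak\*. Closedness of the graphs gives the inclusion. Upper semicontinuity gives $f(a,u)=\bar f(a)$. If $\lambda_i>0$, then $g_i(a,v_{i,\alpha})\to0$, so $g_i(a,v_i)\ge0$, and feasibility gives equality. □

**Remark 4.1.** Different constraints need their own scenarios, even if they share an uncertainty set. Minimize $-x_1-x_2$ subject to $x_1+v\le0$ and $x_2+1-v\le0$ for all $v\in[0,1]$. The solution is $(-1,-1)$, with value $2$. Both multipliers must tend to $1$, so with a common scenario $v_n$ the Lagrangian values tend to $1$. In particular, the rule for cone constraints in [19, Theorem 4.4] needs an additional hypothesis: the perturbation function used there is not concave in $v$ in general.

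We finish with two unconstrained examples, in which $Y=\{0\}$ and $\phi_u=f(\cdot,u)$. The first shows that the subdifferential cannot be replaced by the Fréchet or limiting one used in [16, 17].

**Example 4.1.** Let $X=\mathbb R^2$, $\mathcal U=\mathbb R$ and $f(x,u)=|x_2|-|x_1-u|$. Then $\bar f(x)=|x_2|$, so $a=0$ is robust optimal.

The function $f(\cdot,u)$ has no Fréchet subgradient where $x_1=u$. Elsewhere, each of its Fréchet subgradients has first coordinate $\pm1$. Thus every Fréchet or limiting subgradient of every scenario, at every point, has norm at least $1$. Each scenario also decreases at unit rate from every point in one of the directions $(\pm1,0)$.

In contrast, $0\in\partial_xf(0,0)=[-1,1]^2$, so Theorem 3.2(ii) holds with constant sequences.

The second example shows that sequences are needed even for piecewise affine data with an attained worst case.

**Example 4.2.** Let $X=\mathcal U=\mathbb R$ and $f(x,u)=|x|-\big|u+x-|x|\big|$. Then $\bar f(x)=|x|$, so $a=0$ is robust optimal. The only worst scenario at $a$ is $u=0$, and $f(x,0)=x$. Hence no worst scenario is stationary at $a$.

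For $u_n=1/n$, however,

$$f(x,u_n)=\max\{x,-3x\}-1/n\qquad\text{when }|x|\le1/(2n).$$

So $0\in\partial_xf(0,u_n)=[-3,1]$ and $f(0,u_n)\to\bar f(0)$. The conditions of Theorem 4.1 hold with $x_n=0$ and $x_n^*=0$.

With $\mathcal U=[-1,1]$, the point $0$ is still a local robust solution. The same example therefore shows that the closed graph assumption in Corollary 4.1 cannot be omitted.

## References

[1] Aubin, J.-P. and Ekeland, I., *Applied Nonlinear Analysis*, Wiley, New York, 1984

[2] Ben-Tal, A., El Ghaoui, L. and Nemirovski, A., *Robust Optimization*, Princeton University Press, Princeton, 2009

[3] Boţ, R. I., Csetnek, E. R. and Wanka, G., *Sequential optimality conditions in convex programming via perturbation approach*, J. Convex Anal., **15** (2008), 149–164

[4] Campa, I. and Degiovanni, M., *Subdifferential calculus and nonsmooth critical point theory*, SIAM J. Optim., **10** (2000), 1020–1048

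[5] Caro, S. and Hantoute, A., *Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions*, arXiv:2602.12821 (2026)

[6] Clarke, F. H., *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983

[7] Corvellec, J.-N., Degiovanni, M. and Marzocchi, M., *Deformation properties for continuous functionals and critical point theory*, Topol. Methods Nonlinear Anal., **1** (1993), 151–171

[8] Degiovanni, M. and Marzocchi, M., *A critical point theory for nonsmooth functionals*, Ann. Mat. Pura Appl. (4), **167** (1994), 73–100

[9] Ekeland, I., *On the variational principle*, J. Math. Anal. Appl., **47** (1974), 324–353

[10] Fan, K., *A minimax inequality and applications*, in: Inequalities III, Academic Press, New York, 1972, 103–113

[11] Guo, L., Ye, J. J. and Zhang, J., *Sensitivity analysis of the maximal value function with applications in nonconvex minimax programs*, arXiv:2303.01474 (2023)

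[12] Hantoute, A., López, M. A. and Zălinescu, C., *Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions*, SIAM J. Optim., **19** (2008), 863–882

[13] Jeyakumar, V., Lee, G. M. and Dinh, N., *New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs*, SIAM J. Optim., **14** (2003), 534–547

[14] Jeyakumar, V. and Li, G. Y., *Strong duality in robust convex programming: complete characterizations*, SIAM J. Optim., **20** (2010), 3384–3407

[15] Lee, G. M. and Son, P. T., *On nonsmooth optimality theorems for robust optimization problems*, Bull. Korean Math. Soc., **51** (2014), 287–301

[16] Mordukhovich, B. S. and Nghia, T. T. A., *Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data*, SIAM J. Optim., **23** (2013), 406–431

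[17] Pérez-Aros, P., *Subdifferential formulae for the supremum of an arbitrary family of functions*, SIAM J. Optim., **29** (2019), 1714–1743 (numbering as in arXiv:1801.00724)

[18] Rolewicz, S., *On α(·)-paraconvex and strongly α(·)-paraconvex functions*, Control Cybernet., **29** (2000), 367–377

[19] Sisarat, N., Wangkeeree, R. and Lee, G. M., *Sequential characterizations of robust optimal solutions in uncertain convex programs via perturbation approach*, Carpathian J. Math., **35** (2019), 253–262

[20] Thibault, L., *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM J. Control Optim., **35** (1997), 1434–1444
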